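\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{exa}[theorem]{Example}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\nxt}{\mathit{next}}
\newcommand{\pass}{\mathsf{pass}}
\newcommand{\fail}{\mathsf{fail}}
\newcommand{\standout}[1]{\medskip\noindent{\bf #1:}}

\title{Randomizing B\"uchi Complementation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A nondeterministic automaton for the complement of an $n$-state B\"uchi automaton needs about $(0.76n)^n$ states in the worst case, under every classical acceptance condition. The retrospective construction of Fogarty, Kupferman, Wilke, and Vardi meets this bound with a single guess per run. It therefore also yields a \emph{probabilistic} B\"uchi automaton, which accepts a word when its accepting runs have positive probability. We show that such automata escape the lower bound: $O(n^3 40^n)$ states always suffice for the complement, while $2^n$ may be necessary. The construction rests on an odd ranking that is determined by $O(n)$ bits, and that can be verified by sampling without ever being stored.

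The same analysis applies to determinization. Allowing an arbitrarily small one-sided error, we obtain probabilistic Rabin automata with $2^{O(n)}n^{n/2}$ states, roughly the square root of the deterministic lower bound. If the input is reverse deterministic or deterministic in the limit, $2^{O(n)}$ states suffice. With no error, $(\lfloor n/2\rfloor-1)!$ states may be necessary even for reverse-deterministic inputs. Our lower bounds use alphabets that grow with $n$.
\end{abstract}

\section{Introduction}

To check a system against a specification given as an automaton, one looks for a computation of the system in the complement of the specification. On finite words the subset construction provides the complement with $2^n$ states. On infinite words, where the standard model is the nondeterministic B\"uchi automaton \cite{Buc62}, it is not enough to know which states are reachable. A complementary automaton has to certify that every run eventually stops visiting accepting states. The known certificates arrange the reachable states in some order, and storing an order takes about $n\log n$ bits.

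This cost is well understood. Safra gave a construction with $2^{O(n\log n)}$ states \cite{Saf88}, and Michel proved a factorial lower bound \cite{Mic88}. The rank-based construction of Kupferman and Vardi \cite{KV01}, refined in \cite{FKV06,Sch09}, brought the upper bound to about $(0.76n)^n$. Yan proved a lower bound of the same order, which holds even if the complement has a Rabin, Streett, parity, or Muller condition, and hence also for determinization \cite{Yan08}. The constructions based on slices, tuples, and congruences \cite{KW08,AU18,TV26} are all subject to it.

Fogarty, Kupferman, Wilke, and Vardi showed that the optimum can be reached with very little nondeterminism \cite{FKWV13}. Their \emph{retrospective ranking} depends on the future only through one level of the run \textsc{dag}. Their automaton guesses this level and is deterministic afterwards. A guess of this kind can be made by tossing a coin, so the result can be read as a probabilistic B\"uchi automaton in the sense of Baier and Gr\"o\ss er \cite{BG05}. Such an automaton follows a single random run, and accepts a word if the run is accepting with positive probability. These automata are known to be closed under complement, and to be exponentially more succinct than nondeterministic ones on particular languages \cite{BBG09,CSV11}. For the complement of a general nondeterministic B\"uchi automaton, however, we know of no earlier bound better than $(0.76n)^n$.

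In this paper we show that if the automaton keeps tossing coins after its guess, then it need not store an order at all. Every B\"uchi automaton with $n$ states has a complementary probabilistic B\"uchi automaton with $O(n^3 40^n)$ states. Over a growing alphabet $2^n$ states may be necessary, so the cost is $2^{\Theta(n)}$, as it is on finite words. The arguments of Michel and Yan splice accepting runs together to obtain an accepting run on a wrong word. Our automaton may have such runs, but they have probability zero.

The construction has two ingredients. The first is a ranking whose layers are computed from the past, each from the previous one. We show that a layer has been computed correctly as soon as it has the right \emph{cardinality}. The list of these cardinalities, which we call the \emph{signature}, takes $O(n)$ bits. Given the signature, an automaton can rebuild any layer while holding two sets of states. The second ingredient verifies a guessed signature. A violation may be visible only from one starting level, and only much later. We run two copies of the rebuilding process, started one level apart, and give up when they merge. Until a violation occurs, only boundedly many such pairs are unmerged at any level. A random sample therefore contains the decisive pair with probability bounded away from zero.

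The authors of \cite{FKWV13} suggest that odd rankings may also serve for determinization. We use ours for a randomized form of determinization, in which the run is accepting with probability at least $1-\varepsilon$ on words in the language, and with probability $0$ on the others. For every $\varepsilon>0$ we achieve this with $2^{O(n)}n^{n/2}$ states. For automata that are reverse deterministic or deterministic in the limit, we achieve it with $2^{O(n)}$ states. Finally we consider $\varepsilon=0$, the case of the $0/1$ automata of \cite{BBG09}; see also \cite{HPT25}. Here we prove a lower bound of $(\lfloor n/2\rfloor-1)!$, for reverse-deterministic automata over a growing alphabet. Whether $2^{O(n)}$ states suffice for all automata when $\varepsilon>0$ remains open.

Several ideas are borrowed. The alternation that defines our layers is the elimination process of \cite{KV01} with time reversed, and is familiar from symbolic cycle detection \cite{EL86,FFKVY01}. One round of it is the cut-point construction \cite{MH84,CY95}. Waiting for two copies of an automaton to merge goes back to McNaughton \cite{McN66}. Bounding how often the outcome changes with the starting position is a technique of sliding-window algorithms \cite{GHL16}. Testing a condition at random positions underlies the succinctness example in \cite{BBG09}, where each test has a fixed length.

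\section{Preliminaries}

A \emph{nondeterministic B\"uchi automaton} (NBW) is a tuple $\A=\langle\Sigma,Q,Q^{in},\rho,F\rangle$ with initial states $Q^{in}\subseteq Q$, transition function $\rho\colon Q\times\Sigma\to2^Q$, and accepting states $F\subseteq Q$. We extend $\rho$ to sets of states, and write $n=|Q|$. The language $L(\A)$ consists of the infinite words on which some run visits $F$ infinitely often. The NBW is \emph{deterministic in the limit} if every state in $F$ or reachable from $F$ has at most one successor on each letter. It is \emph{reverse deterministic} if every state has at most one predecessor on each letter.

\standout{Run DAGs}
For a word $w=\sigma_0\sigma_1\cdots$, let $R_0=Q^{in}$ and $R_{t+1}=\rho(R_t,\sigma_t)$. The \emph{run} \textsc{dag} $G$ has a node $\langle q,t\rangle$ for each $q\in R_t$, with edges to the nodes $\langle q',t+1\rangle$ for $q'\in\rho(q,\sigma_t)$. We identify the nodes on a level with their states. An \emph{$F$-node} is a node whose state is in $F$. A \emph{subgraph} $H$ is induced by sets $H_t\subseteq R_t$, given for all levels from some point on. It is \emph{accepting} if it has a path with infinitely many $F$-nodes, and \emph{rejecting} otherwise. Thus $w\in L(\A)$ iff $G$ is accepting. An \emph{odd ranking} of $G$ maps nodes to natural numbers so that $F$-nodes have even ranks, ranks do not increase along edges, and every infinite path ends up in an odd rank \cite{KV01}.

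\standout{Probabilistic Automata}
A \emph{probabilistic automaton} $\B$ has finitely many states, an initial state, a distribution on successors for each state and letter, and an acceptance condition. We use the usual B\"uchi, parity, Rabin, and Muller conditions. We write $\Pr_\B(w)$ for the probability that the run on $w$ is accepting. A \emph{probabilistic B\"uchi automaton} (PBW) has the language $L(\B)=\{w\mid\Pr_\B(w)>0\}$. We say that $\B$ \emph{determinizes $\A$ with error $\varepsilon$} if $\Pr_\B(w)\ge1-\varepsilon$ for all $w\in L(\A)$, and $\Pr_\B(w)=0$ for all other $w$. We use the following standard fact.

\begin{lem}\label{trials}
Fix a word and $\gamma>0$. Suppose that whenever the run is in some situation $S$, then with probability at least $\gamma$, conditioned on the past, an event $E$ follows by a level that is determined by the past. Then almost surely, if $S$ occurs infinitely often, so does $E$.
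\end{lem}
\begin{proof}
From any level on, begin a trial at each occurrence of $S$ that comes after the deadline of the previous trial. The probability that the first $N$ trials all take place and all fail is at most $(1-\gamma)^N$.
\end{proof}

\section{Analyzing DAGs With Signatures}\label{sec:sig}

Fix a subgraph $H$. For $X\subseteq H_t$, let $\nxt(X)=\rho(X,\sigma_t)\cap H_{t+1}$. We shrink $H$ by alternating two operations. One keeps the nodes that have a sufficiently old ancestor, and the other keeps the nodes that descend from a sufficiently recent $F$-node. The result depends on when each operation is started.

\subsection{Schedules}

A \emph{schedule} of length $d$ is a sequence of levels $t_1<\cdots<t_{d+1}$ of $H$. It defines \emph{layers} $Z_j(t)$ for $t\ge t_j$. Let $Z_0(t)=H_t$, and for $j\ge1$ let
\[
\begin{array}{lll}
Z_j(t_j)=Z_{j-1}(t_j), & Z_j(t+1)=\nxt(Z_j(t)) & \text{if $j$ is odd,}\\[3pt]
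Z_j(t_j)=\emptyset, & Z_j(t+1)=\nxt(Z_j(t))\cup(Z_{j-1}(t+1)\cap F) & \text{if $j$ is even.}
\end{array}
\]
The layer $Z_j$ depends only on $t_1,\dots,t_j$. Every layer is closed under successors in $H$, and so, by induction on $t$, we have $Z_j(t)\subseteq Z_{j-1}(t)$.

The \emph{record} of the schedule is the sequence $|Z_1(t_2)|,\dots,|Z_d(t_{d+1})|$. We call smaller numbers \emph{better} at odd positions, and larger numbers better at even positions. Sequences of equal length are compared at their first difference. Let $c=c_1,\dots,c_d$ be a sequence over $\{0,\dots,n\}$. A schedule of length $j\le d$ \emph{beats} $c$ if its record is $c_1,\dots,c_{j-1}$ followed by a number better than $c_j$. We say that $c$ is \emph{unbeaten} on an interval of levels if no schedule inside the interval beats it.

The \emph{greedy schedule} for $c$ from level $s$ starts each layer as early as it can. It has $\tau_1=s$, and $\tau_{j+1}$ is the least $t>\tau_j$ with $|Y_j(t)|=c_j$, where $Y_j$ is its $j$th layer. It is \emph{complete} if $\tau_{d+1}$ exists. For $u\ge\tau_j$, let $Y_j^u$ be the $j$th layer obtained from the levels $\tau_1,\dots,\tau_{j-1},u$. Thus $Y_j=Y_j^{\tau_j}$. For $\tau_j\le u\le v\le t$ we have
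\begin{equation}\label{chain}
Y_j^u(t)\subseteq Y_j^v(t)\ \text{ if $j$ is odd,}\qquad
Y_j^u(t)\supseteq Y_j^v(t)\ \text{ if $j$ is even.}
\end{equation}
Indeed, this holds for $t=v$, and both sides then obey the same monotone recurrence.

Comparable sets of the same size are equal. This is why a cardinality can identify a layer.

\begin{lem}\label{same}
Let $c$ be unbeaten on an interval that begins at $s$, and consider the greedy schedule from $s$. Let $t_1<\cdots<t_j$, with $j\le d+1$, be a schedule inside the interval with record $c_1,\dots,c_{j-1}$. Then $\tau_j$ exists, $\tau_j\le t_j$, and $Z_i(t)=Y_i(t)$ for all $i<j$ and $t\ge t_j$. In particular, $Z_j=Y_j^{t_j}$.
\end{lem}
\begin{proof}
For $j=1$ this is immediate. Assume it for $j\le d$, and let $t_{j+1}>t_j$ be a level of the interval with $|Z_j(t_{j+1})|=c_j$. By (\ref{chain}), the set $Y_j(t_{j+1})$ either equals $Z_j(t_{j+1})$ or has a better size. In the second case $\tau_1,\dots,\tau_j,t_{j+1}$ would beat $c$. So the sets are equal, and $\tau_{j+1}\le t_{j+1}$. They remain equal on later levels, since $Z_{j-1}$ and $Y_{j-1}$ agree there.
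\end{proof}

\begin{lem}\label{detect}
The sequence $c$ is beaten on $[s,t]$ iff, in the greedy schedule from $s$, there are $j\le d$ and $t'$ with $\tau_j<t'\le t$ such that $|Y_j(t')|$ is better than $c_j$.
\end{lem}
\begin{proof}
Given such $j$ and $t'$, the schedule $\tau_1,\dots,\tau_j,t'$ beats $c$. Conversely, take a schedule in $[s,t]$ of least length $j$ that beats $c$. Then $c_1,\dots,c_{j-1}$ is unbeaten on $[s,t]$, so $Z_j=Y_j^{t_j}$ by Lemma~\ref{same}. By (\ref{chain}), the size of $Y_j(t_{j+1})$ is at least as good as that of $Z_j(t_{j+1})$.
\end{proof}

We now compare greedy schedules from different levels. For $u\le t$, the \emph{stage} of $u$ at $t$ is the largest $j\le d+1$ such that the greedy schedule from $u$ has $\tau_j\le t$. The \emph{view} of $u$ at $t$ consists of this stage $j$ and the sets on level $t$ of that schedule's layers $1,\dots,\min(j,d)$. Let $K=d(n+1)$.

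\begin{lem}\label{few}
If $c$ is unbeaten on $[s,t]$, then for at most $K$ levels $u\in[s,t-1]$ do the views of $u$ and $u+1$ at $t$ differ.
\end{lem}
\begin{proof}
By Lemma~\ref{same} on $[u,t]$, any stage that $u+1$ reaches by level $t$ is reached at least as early from $u$. So the stage at $t$ is non-increasing in $u$, and changes at most $d$ times. Now consider the levels $u$ with a given stage $j$. By Lemma~\ref{same} on $[s,t]$, their layers below $j$ agree on level $t$. If $j\le d$, their $j$th layer is $Y_j^v$, where $Y$ refers to the greedy schedule from $s$ and $v$ is non-decreasing in $u$. By (\ref{chain}), the set $Y_j^v(t)$ changes at most $n$ times. The total is at most $d+dn$.
\end{proof}

\subsection{Signatures}

Call a sequence \emph{recurrent} if it is the record of schedules that begin arbitrarily late. There are finitely many sequences of length $d$, so one of them is recurrent.

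\begin{defi}
The \emph{signature} of $H$ of length $d$ is the best recurrent sequence of length $d$.
\end{defi}

Equivalently, $c$ is the signature iff it is recurrent and is unbeaten on $[k,\infty)$ for some $k$. Indeed, arbitrarily late schedules that beat $c$ can be extended to length $d$, and then yield a better recurrent sequence. Conversely, every schedule with a better record has a prefix that beats $c$.

For the rest of this section, let $c$ be the signature, let $k$ be such a level, and let $Y_j$ be the layers of the greedy schedule from $k$.

\begin{lem}\label{stable}
The greedy schedule from every level $s\ge k$ is complete. For every $j\le d$:
\begin{enumerate}
\item $|Y_j(t)|=c_j$ for infinitely many $t$, and $|Y_j(t)|$ is not better than $c_j$ for any $t>\tau_j$.
\item For every $u\ge\tau_j$, we have $Y_j^u(t)=Y_j(t)$ for all large $t$.
\end{enumerate}
\end{lem}
\begin{proof}
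Apply Lemma~\ref{same} to arbitrarily late schedules with record $c$. This shows that the greedy schedules are complete. It also gives $Y_j^{t_j}(t)=Y_j(t)$ for $t\ge t_{j+1}$, and in particular $|Y_j(t_{j+1})|=c_j$. As $c$ is unbeaten, (1) follows. For (2), choose such a schedule with $t_j\ge u$. By (\ref{chain}), the layer $Y_j^u$ lies between $Y_j$ and $Y_j^{t_j}$.
\end{proof}

Say that a sequence \emph{stalls} if $c_{j+2}=c_j>0$ for some $j$.

\begin{lem}\label{accept}
The signature satisfies $c_{j+2}\le c_j$ for all $j\le d-2$. If it stalls, then $H$ is accepting. If $H$ is accepting, then all entries of the signature are positive.
\end{lem}
\begin{proof}
By Lemma~\ref{stable}(1), there are infinitely many $t$ with
\[
c_{j+2}\le|Y_{j+2}(t)|\le|Y_{j+1}(t)|\le|Y_j(t)|\le c_j .
\]
For odd $j$, take the large $t$ with $|Y_j(t)|=c_j$. For even $j$, take those with $|Y_{j+2}(t)|=c_{j+2}$. This proves the first claim.

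Suppose $c_{j+2}=c_j>0$, and let $i$ be the odd one of $j$ and $j+1$. Then $Y_{i+1}(t)=Y_i(t)\ne\emptyset$ for infinitely many $t$. By Lemma~\ref{stable}(2), we can choose levels $u_1<u_2<\cdots$ with $Y_{i+1}^{u_r}(u_{r+1})=Y_i(u_{r+1})\ne\emptyset$ for all $r$. By the recurrences, every node of $Y_i(u_{r+1})$ is then reached from $Y_i(u_r)$ by a path in $H$ that has an $F$-node after level $u_r$. K\"onig's Lemma gives a path with infinitely many $F$-nodes.

Finally, let $\pi$ be a path in $H$ with infinitely many $F$-nodes. We show by induction that $\pi$ eventually stays in $Y_j$, which by Lemma~\ref{stable}(1) gives $c_j>0$. Assume that $\pi$ eventually stays in $Y_{j-1}$. If $j$ is even, then $\pi$ enters $Y_j$ at any sufficiently late $F$-node. If $j$ is odd, then $\pi$ stays in $Y_j^u$ for some large $u$, and Lemma~\ref{stable}(2) applies.
\end{proof}

Call a sequence of length $2n+1$ over $\{0,\dots,n\}$ \emph{descending} if $c_{j+2}\le c_j$ for all $j$ and it does not stall. Its last entry is then $0$. It is determined by the set of its positive entries at odd positions and the set of those at even positions. So there are at most $4^n$ descending sequences. Lemma~\ref{accept} gives the following.

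\begin{corollary}\label{char}
A run \textsc{dag} is rejecting iff its signature of length $2n+1$ is descending.
\end{corollary}

\begin{exa}
Let $\A$ have an initial state $p$ that loops on $a$ and $b$, and that may also move on $a$ to an accepting state $q$, which loops on $a$ only. On a word with infinitely many of both letters, the signature is $1,1,0,0,0$. The first layer shrinks to $\{p\}$ at a $b$, the second acquires $q$ at the next $a$, and the third dies at the next $b$. On $a^\omega$ the signature is $2,1,1,1,1$, which stalls.
\end{exa}

The layers of a rejecting run \textsc{dag} form an odd ranking. Give a node on a level $t>\tau_{2n+2}$ the rank $2n-j$, where $j$ is the largest index such that the node is in $Y_j(t)$. Give earlier nodes the rank $2n$. Ranks do not increase along edges, and $F$-nodes have even ranks. By the last step of the proof above, no path stays in an even rank. Storing a level of this ranking would again take about $n\log n$ bits. We store only its signature.

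\section{Complementing With Signatures}\label{sec:comp}

In this section $H=G$ and $d=2n+1$. The automaton guesses a descending sequence $c$ and a level $k$. It then has to verify that $c$ is recurrent and is unbeaten from $k$ on. It checks one position of $c$ at a time.

A \emph{walker} with \emph{target} $j\in\{1,\dots,d+1\}$, started at level $u$, follows the greedy schedule for $c$ from $u$ until it reaches stage $j$. If $j=d+1$, it then enters the configuration $\pass$. If $j\le d$, it remains in stage $j$, and enters the configuration $\fail$ if on some later level the size of the $j$th layer is better than $c_j$. These two configurations are \emph{terminal} and are never left.

In an odd stage $i$ the walker stores $i$ and the current set of layer $i$. In an even stage it also stores the current set of layer $i-1$. This suffices to compute the recurrences and to start the next layer. A walker is thus a deterministic automaton that holds at most two nested sets. We write $W_u^j(t)$ for its configuration on level $t$.

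The \emph{audit} $(u,j)$ runs the \emph{leader} $W_u^j$ together with the \emph{follower} $W_{u+1}^j$. It \emph{ends} on the first level $t>u$ on which the leader is terminal or $W_u^j(t)=W_{u+1}^j(t)$. If the leader is terminal, its configuration is the \emph{outcome} of the audit. The audit is \emph{open} on the levels after $u$ and before its end. It may stay open forever.

\begin{defi}\label{AP}
For an NBW $\A$, the PBW $\A_P$ tracks $R_t$ by the subset construction, and otherwise behaves as follows.
\begin{itemize}
\item Initially it \emph{waits}. On each letter it stops waiting with probability $1/2$. It then chooses a descending sequence $c$ uniformly at random, stores it for good, and becomes \emph{idle}.
\item When idle on level $u$, it rolls a fair die with faces $0,\dots,d+1$. On $0$ it stays idle. On $j\ge1$ it runs the audit $(u,j)$.
\item When an audit ends with outcome $\fail$, it moves to a rejecting sink. When an audit ends in any other way, it becomes idle, and notes for one step whether the outcome was $\pass$.
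\end{itemize}
The accepting states are the idle states that note the outcome $\pass$.
\end{defi}

While one audit is open, all others are missed. The next lemma shows that this costs only a factor that is independent of the word. Let $\gamma=(d+2)^{-(K+1)}$.

\begin{lem}\label{sample}
Suppose that $\A_P$ is idle on level $s$, that $W_s^j(t)$ is terminal, and that $c$ is unbeaten on $[s,t-1]$. Then with probability at least $\gamma$, conditioned on the past, $\A_P$ runs an audit that ends on a level in $[s+1,t]$ with outcome $W_s^j(t)$.
\end{lem}
\begin{proof}
Let $u$ be the last level in $[s,t]$ with $W_u^j(t)=W_s^j(t)$. A walker does not start in a terminal configuration, so $u<t$. The walkers $W_u^j$ and $W_{u+1}^j$ differ on level $t$, and hence on every level in $[u+1,t]$. The audit $(u,j)$ therefore ends by level $t$ with the required outcome.

Imagine that the die is rolled on every level, and is ignored when the automaton is not idle. As $c$ is unbeaten on $[s,u]$, no walker started in this interval fails by level $u$. Hence, for each target, the configuration on level $u$ of the walker started at $v\in[s,u]$ is determined by the view of $v$ at $u$. By Lemma~\ref{few}, there are at most $K$ levels $v\in[s,u-1]$ from which an audit, with any target, would be open on level $u$. These levels do not depend on the rolls. With probability at least $\gamma$, the die shows $0$ on all of them and $j$ on level $u$. Then $\A_P$ is idle on level $u$ and runs the audit $(u,j)$.
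\end{proof}

\begin{theorem}\label{main}
For every NBW $\A$ with $n$ states, the PBW $\A_P$ has $O(n^3 40^n)$ states, and $L(\A_P)=\Sigma^\omega\setminus L(\A)$.
\end{theorem}
\begin{proof}
There are at most $4^n$ choices of $c$, and $O(n^3)$ choices of a target and two stages. A state of $\A$ is either outside $R_t$, or belongs to zero, one, or two of the sets of each walker. This gives at most $1+3\cdot3$ possibilities per state, and the bound follows.

Suppose $w\notin L(\A)$. By Corollary~\ref{char} the signature $c$ of $G$ is descending. Let it be unbeaten on $[k,\infty)$. With positive probability $\A_P$ stops waiting after level $k$ and chooses $c$. Assume that it does. Then no audit fails. By Lemmas~\ref{stable} and~\ref{same}, for $u\ge k$ the views of $u$ and $u+1$ eventually coincide. So every audit ends, and $\A_P$ is idle infinitely often. For every $s\ge k$ the walker $W_s^{d+1}$ reaches $\pass$. By Lemmas~\ref{sample} and~\ref{trials}, almost surely infinitely many audits end with $\pass$. Hence $w\in L(\A_P)$.

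Suppose $w\in L(\A)$. A run that waits forever is rejecting, so condition on the choice of a level and a sequence $c$. By Corollary~\ref{char}, $c$ is not the signature of $G$. There are two cases.

If $c$ is not recurrent, then no sufficiently late greedy schedule is complete. So only finitely many audits end with $\pass$, and the run is rejecting.

Otherwise, $c$ is beaten on $[s,\infty)$ for every $s$. Let $\A_P$ be idle on level $s$, and let $t$ be least such that $c$ is beaten on $[s,t]$. By Lemma~\ref{detect}, we have $W_s^j(t)=\fail$ for some $j$. By Lemma~\ref{sample}, the automaton enters the sink by level $t$ with probability at least $\gamma$. By Lemma~\ref{trials}, it is almost surely idle only finitely often. All accepting states are idle, so $\Pr_{\A_P}(w)=0$.
\end{proof}

\standout{Analysis}
The proof uses only that the probabilities in Definition~\ref{AP} are positive. Other positive values give the same language. As in \cite{FKWV13}, the automaton makes one guess about the future. If that guess is right, it accepts almost surely.

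The usual fooling argument shows that the bound is optimal up to the base. Let the letters be the subsets of $Q$, let all states be initial and accepting, and let each state $q$ have just a loop on the letters that contain $q$. The word $S\,(Q\setminus T)^\omega$ is rejected iff $S\subseteq T$. For each $S$, a PBW for the complement has a state that is reached with positive probability on $S$, and from which $(Q\setminus S)^\omega$ is accepted with positive probability. If $S$ and $T$ share this state, then $S\subseteq T$ and $T\subseteq S$. So the PBW has at least $2^n$ states.

\begin{corollary}
Over arbitrary finite alphabets, complementing an $n$-state NBW into a PBW takes $2^{\Theta(n)}$ states in the worst case.
\end{corollary}

\section{Variations on $\A_P$}

The automaton $\A_P$ may accept with a very small probability, because it has to guess both a level and a signature. We now consider automata whose run gives the right answer with high probability.

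\subsection{Determinization With a Small Error}

Instead of guessing the signature, we audit all sequences and let the acceptance condition select the best one that keeps being confirmed. Audits of wrong sequences must then not block the automaton. We ensure this by storing all layers.

Fix a subgraph $H$ and a sequence $c$ of length $d$. The greedy schedule from $u$ \emph{hits} on the first level on which it is complete, or on which $|Y_j(t)|$ is better than $c_j$ for some $j\le d$ with $\tau_j<t$. The \emph{full audit} from $u$ tracks the views of $u$ and $u+1$. It ends when the schedule from $u$ hits, in which case it \emph{reports} $c$, or when the two views coincide.

\begin{lem}\label{full}
Full audits for $H$ and $c$ have the following properties.
\begin{enumerate}
\item On each level at most $K$ of them are open.
\item An open audit is described by two stages, at most $d$ nested sets, and one further set.
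\item If arbitrarily late audits report $c$, then the signature of $H$ is at least as good as $c$.
\item If $c$ is the signature of $H$, then arbitrarily late audits report $c$.
\end{enumerate}
\end{lem}
\begin{proof}
If the audit from $s$ is open on level $t$, then $c$ is unbeaten on $[s,t]$ by Lemma~\ref{detect}. Applying Lemma~\ref{few} to the least such $s$ gives (1). By Lemma~\ref{same}, all sets in the view of $s+1$ except the last occur at the same positions in the view of $s$. This gives (2). A report yields a schedule whose record, extended to length $d$, is at least as good as $c$. This gives (3).

For (4), fix $s$. Some schedule after $s$ has record $c$. By its last level $t$, the greedy schedule from $s$ has hit: use Lemma~\ref{detect} if $c$ is beaten on $[s,t]$, and Lemma~\ref{same} otherwise. Let $u\ge s$ be the last level whose greedy schedule hits by level $t$. The views of $u$ and $u+1$ cannot coincide before this hit, so the audit from $u$ reports $c$.
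\end{proof}

By (2), a full audit is cheap when $d$ is small. We therefore divide $G$ into about $\sqrt n$ subgraphs for which signatures of length $O(\sqrt n)$ suffice, and audit one of them at a time. Let $m=\lceil\sqrt n\,\rceil$ and $d=4m+1$.

A \emph{fence} is a subset of $R_t$ that is updated by the subset construction. A list $X_1,\dots,X_k$ of fences is \emph{valid} on level $t$ if $k=0$, or if the sets $\emptyset,X_1,\dots,X_k,R_t$ can be arranged in a chain in which each set has at least $m$ more elements than the previous one. The differences of consecutive sets are the \emph{blocks} of the list, numbered from the bottom. There are $k+1\le m$ blocks, and every prefix of a valid list is valid. A list is \emph{permanent} if it remains valid on all later levels. For a fixed word, this is determined by the current level and the current sets.

The blocks of a permanent list are subgraphs of $G$. A path that enters a fence never leaves it, so every infinite path eventually stays in one block. Hence $G$ is accepting iff one of the blocks is.

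\begin{lem}\label{split}
Suppose a block of a permanent list is accepting and its signature of length $d$ does not stall. Then on every sufficiently late level, some fence extends the list to a longer permanent list.
\end{lem}
\begin{proof}
By Lemma~\ref{accept} we have $c_1>c_3>\cdots>c_{4m+1}$. Let $Y_j$ be the layers from Lemma~\ref{stable}. Two odd layers that agree on one level agree on all later levels, and then have equal entries in the signature. So $Y_1(t)\supsetneq Y_3(t)\supsetneq\cdots\supsetneq Y_{4m+1}(t)$ for all large $t$. Thus $Y_{2m+1}(t)$ contains at least $m$ nodes of the block and misses at least $m$. Let $X(t)$ be the set of the chain just below the block. The set $X(t)\cup Y_{2m+1}(t)$ evolves by the subset construction, and is the required fence.
\end{proof}

The automaton finds fences by drawing them at random. A long-lived fence that is not permanent could hide the audits we need. To prevent this, a drawn fence is occasionally used only as a \emph{timer}, which keeps other fences out for as long as it would itself have lasted. For $0<\varepsilon<1$, let $\delta=\varepsilon/(m+1)$ and $\eta=\delta/(2mK)$. A \emph{label} is a pair $(i,c)$ with $1\le i\le m$ and $c\in\{0,\dots,n\}^d$. Let $M$ be the number of labels.

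\begin{defi}\label{AE}
The probabilistic Rabin automaton $\A_\varepsilon$ stores $R_t$, a valid list, at most one timer, and at most one full audit. Initially the list is empty, and there is no timer or audit. On each level it does the following.
\begin{enumerate}
\item If an audit is open, it skips this step. Otherwise, with probability $\eta$ it picks a label $(i,c)$ uniformly, and starts a full audit of $c$ in block $i$ if this block exists. With probability $1-\eta$, provided there is no timer, it draws $X\subseteq Q$ uniformly. If the list extended by $X$ is valid, then $X$ becomes the timer with probability $\delta$, and is appended to the list otherwise.
\item It reads a letter and updates all sets. If the list is no longer valid, it \emph{cuts} the list to its longest valid prefix, and drops the timer and the audit. Otherwise, it drops the timer if the list extended by the timer is no longer valid, and drops the audit if it has ended. An audit that reports $c$ in block $i$ of a list of length $k$ produces the \emph{report} $(k,i,c)$.
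\end{enumerate}
The state notes the cut or report of the last step. There is a Rabin pair for every triple $(k,i,c)$ in which $c$ stalls. It requires infinitely many reports $(k,i,c)$, finitely many reports $(k,i,c')$ with $c'$ better than $c$, and finitely many cuts to a length below $k$.
\end{defi}

In the next lemma, the situation on a level is the one before step (1), and probabilities are conditioned on the run up to level $s$.

\begin{lem}\label{busy}
Suppose no audit is open on level $s$.
\begin{enumerate}
\item For every $u\ge s$, an audit is open on level $u$ with probability at most $\delta/2$.
\item If the list on level $s$ is permanent, has length $k$, and its block $i$ has signature $c$, then with probability at least $\delta\eta/(2M)$ the report $(k,i,c)$ follows by a level determined by the past.
\end{enumerate}
\end{lem}
\begin{proof}
(1) Fix $k<m$, and consider audits that use a list of length $k$. If one is open on level $u$, then its list was either a prefix of the list on level $s$, or was formed by appending a fence on some level $v\ge s$. In both cases the list has stayed valid up to $u$. Condition on the origin and content of such a list. These cases are mutually exclusive, and each is decided when the list is formed. Each fixes the blocks. By Lemma~\ref{full}(1), for each label there are then at most $K$ fixed levels from which the audit would be open on level $u$. Each such audit is started with probability at most $\eta/M$. Summing over labels and over $k$ gives $mK\eta=\delta/2$.

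(2) By Lemma~\ref{full}(4), there is a least $u\ge s$ such that the audit of $c$ in block $i$ from $u$ reports $c$. For $s\le v<u$, let $D_v$ be the event that on level $v$ the list has length $k$ and the automaton draws an $X$ with which the list stays valid up to level $u$. After $D_v$, the set $X$ is present until level $u$, as a fence or as the timer. So the events $D_v$ are disjoint. The list on level $u$ is longer than $k$ only if some $D_v$ occurs and $X$ is appended, which has probability at most $1-\delta$. By (1), with probability at least $\delta/2$ the list on level $u$ has length $k$ and no audit is open. The required audit is then started with probability $\eta/M$. It runs to its end because the list is permanent.
\end{proof}

\begin{theorem}\label{det}
For every NBW $\A$ with $n$ states and every $0<\varepsilon<1$, the automaton $\A_\varepsilon$ determinizes $\A$ with error $\varepsilon$. It has $2^{O(n)}n^{n/2}$ states, and this number does not depend on $\varepsilon$.
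\end{theorem}
\begin{proof}
The blocks and the nested sets of the audit divide $Q$ into at most $m+d+1$ classes. The timer and the remaining set of the audit contribute a factor $O(4^n)$. The order of the list, the label, the stages, and the note contribute $n^{O(\sqrt n)}$. As $m+d+1=O(\sqrt n)$, the bound follows.

By Lemmas~\ref{busy}(2), \ref{trials}, and~\ref{full}(3), the following holds almost surely.
\begin{quote}
$(*)$ If on infinitely many levels no audit is open and the list is permanent of length $k$, then for each of its blocks $i$, the best $c$ for which $(k,i,c)$ is reported infinitely often is the signature of that block.
\end{quote}
Suppose a run satisfies $(*)$ and the pair of $(k,i,c)$. Its first $k$ fences are eventually permanent, and it starts infinitely many audits with exactly these fences. So $c$ is the signature of block $i$. Since $c$ stalls, this block is accepting by Lemma~\ref{accept}, and $w\in L(\A)$. Words outside $L(\A)$ are therefore accepted with probability $0$.

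Now let $w\in L(\A)$. By Lemma~\ref{busy}(1), some audit stays open forever with probability at most $\delta/2$. Call a draw \emph{lasting} if the list extended by the drawn set is permanent. A lasting draw either adds a permanent fence, or creates a timer that stays forever and prevents all further draws. So there are at most $m$ lasting draws, and some timer stays forever with probability at most $m\delta$. With probability at least $1-\varepsilon$, then, no audit or timer stays forever. Consider such a run.

Let $k$ be the largest length of a permanent prefix that the list ever has. Every later fence in position $k+1$ is eventually cut, and nothing is drawn while a timer or an audit is present. So on infinitely many levels the list is exactly this prefix, with no timer and no audit. Whenever a lasting draw is possible on such a level, it happens with probability at least $(1-\eta)2^{-n}$. By Lemma~\ref{trials}, almost surely it is possible on only finitely many of these levels. Some block $i$ of the prefix is accepting, so by Lemma~\ref{split} its signature $c$ stalls. By $(*)$, the run almost surely satisfies the pair of $(k,i,c)$.
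\end{proof}

When short signatures already decide acceptance, no fences are needed.

\begin{corollary}\label{shallow}
If $\A$ is reverse deterministic or deterministic in the limit, then for every $\varepsilon>0$ some probabilistic parity automaton with $2^{O(n)}$ states determinizes $\A$ with error $\varepsilon$.
\end{corollary}
\begin{proof}
We first show that $G$ is accepting iff $c_d>0$, where $d=3$ in the first case and $d=4$ in the second. One direction is in Lemma~\ref{accept}.

Let $\A$ be reverse deterministic and $c_3>0$. By K\"onig's Lemma, $Y_3$ contains an infinite path. It lies in $Y_2$, and so eventually in $Y_2^u$ for every large $u$. Its late nodes thus descend from an $F$-node after level $u$. Ancestors are unique, so that $F$-node is on the path, and $G$ is accepting.

Let $\A$ be deterministic in the limit and $G$ rejecting. All nodes of $Y_2$ have at most one child, so $Y_3$ is a union of at most $n$ paths. It therefore has finitely many $F$-nodes. Hence $Y_4^u$ is empty for large $u$, and $c_4=0$.

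Now use Definition~\ref{AE} with this $d$, with $m=1$, and without drawing fences. Accept if there are infinitely many reports and the best sequence reported infinitely often has $c_d>0$. This is a parity condition. Lemma~\ref{busy} and $(*)$ hold as before. With probability at most $\delta/2$ an audit stays open forever, and the run is rejecting. Otherwise the answer is almost surely correct.
\end{proof}

\subsection{Determinization Without Error}

We show that Corollary~\ref{shallow} fails for $\varepsil on=0$, even with a Muller condition on transitions. We use a full automaton in the sense of \cite{Yan08}, restricted to reverse-deterministic letters. Let $\A_n$ have a set $Q$ of $n\ge4$ states, all initial and exactly one accepting. Its letters are the functions $g\colon Q\to Q$, and $\rho(q,g)=g^{-1}(q)$. Its run \textsc{dag} is a forest in which $g$ names the parent of each node. Adding or removing a finite prefix does not affect acceptance.

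Let $\B$ determinize $\A_n$ with error $0$, and discard its unreachable states. Then $\B$ has error $0$ from each of its states. We follow $\B$ together with several branches of the forest. A \emph{vertex} is a pair $(p;a)$ of a state of $\B$ and a tuple over $Q$, possibly with repetitions. An \emph{$r$-move} leads from $(p;a)$ to $(p';b)$ on a letter $g$ if
\begin{itemize}
\item $\B$ goes from $p$ to $p'$ on $g$ with positive probability,
\item $a$ and $b$ have the same length and $g(b_i)=a_i$ for all $i$, and
\item the first $r$ entries of $b$ are not accepting.
\end{itemize}
A \emph{random step} picks $(g,b)$ uniformly subject to the last two conditions, and lets $\B$ read $g$. The choice does not depend on the state of $\B$. Random steps form a finite Markov chain whose edges are the $r$-moves. A \emph{component} is a bottom strongly connected component of this chain.

We use only tuples of length less than $n$. Every such vertex has a move to every tuple of distinct non-accepting entries of the same length, and distinct entries stay distinct. So the tuples in a component have distinct entries.

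\begin{lem}\label{asym}
Let $a$ be a tuple of $r$ distinct non-accepting states, with $1\le r\le n-3$, and let $p$ be a state of $\B$. Under $r$-moves, some component reachable from $(p;a,a_r,a_r)$ contains no two vertices that differ by swapping the last two entries.
\end{lem}
\begin{proof}
Let $C$ be a component reachable from $(p;a,a_r)$, and let $T$ be the set of transitions of $\B$ used by the moves in $C$. Random steps from a vertex of $C$ almost surely take each of these moves infinitely often. The last entry is then accepting infinitely often, so the word produced is in $L(\A_n)$. Therefore $T$ satisfies the acceptance condition of $\B$.

Assume that the lemma fails. The swap maps components to components, so it maps each component reachable from $(p;a,a_r,a_r)$ to itself. Starting from a vertex of $C$, we generate a random word in rounds $e=1,2,\dots$, each with four parts.
\begin{enumerate}
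\item Keep the tuple, and read a letter that fixes its entries and maps all other states to its first entry.
\item Take $N_e$ random steps.
\item Append a copy of entry $r$ to the tuple, and take $N_e$ random steps.
\item Delete entry $r+1$.
\end{enumerate}
The word does not depend on the run of $\B$, and it is never in $L(\A_n)$. Indeed, by part (1), an infinite branch passes through an entry of the tuple at the start of every round. Each such entry descends from one of the first $r$ entries at the start of the previous round. So the branch always follows one of the first $r$ entries, and these are never accepting.

Suppose a round starts in $C$. Choose $N_e$ so large that, with probability at least $1-2^{-e-1}$, part (2) uses all of $T$ and part (3) ends in a component. The first $r+1$ entries follow moves of $C$ during parts (1) to (3), so only transitions in $T$ are used. Part (3) starts from a vertex reachable from $(p;a,a_r,a_r)$: take a path from $(p;a,a_r)$ and duplicate entry $r$ along it. Hence, if part (3) ends in a component at $(p';b,x,y)$, then $(p';b,y,x)$ is reachable from there. Dropping the last entry, $(p';b,y)$ is reachable from $(p';b,x)\in C$. So the next round starts in $C$ as well.

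With probability at least $1/2$ all rounds succeed. Then $T$ is exactly the set of transitions used infinitely often, and $\B$ accepts. Thus some word outside $L(\A_n)$ is accepted with positive probability, a contradiction.
\end{proof}

\begin{theorem}\label{lower}
For $n\ge4$, every probabilistic Muller automaton that determinizes $\A_n$ with error $0$ has at least $(\lfloor n/2\rfloor-1)!$ states.
\end{theorem}
\begin{proof}
Let $\ell=\lfloor n/2\rfloor-1$, so that $2\ell+1\le n-1$. Let $v_0$ be a vertex with a single, non-accepting entry. For $k=1,\dots,\ell$, apply Lemma~\ref{asym} to $v_{k-1}$ with $r=2k-1$. Call the resulting component $C_k$, and pick $v_k\in C_k$ with no accepting entry. Write the tuple of $v_\ell$ as $x_0,y_1,x_1,\dots,y_\ell,x_\ell$. For every permutation $\pi$ of $\{1,\dots,\ell\}$, one more move leads from $v_\ell$ to a vertex
\[
(p_\pi;\ x_0,y_{\pi(1)},x_1,\dots,y_{\pi(\ell)},x_\ell).
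\]
Let $k<k'$. Trace the first $2k$ entries of this vertex, and its entry $y_{\pi(k')}$, back to $v_k$. New entries always begin as copies of the last one, so $y_{\pi(k')}$ descends from the last entry of $v_k$. The traced entries thus follow a path of $(2k-1)$-moves from $v_k$. Since $C_k$ is closed under such moves,
\begin{equation}\label{member}
(p_\pi;\ x_0,y_{\pi(1)},\dots,x_{k-1},\,y_{\pi(k)},\,y_{\pi(k')})\in C_k .
\end{equation}
Suppose $p_\pi=p_{\pi'}$ for $\pi\ne\pi'$, and let $k$ be the first position at which they differ. Then $\pi'(k)$ occurs in $\pi$ after position $k$, and $\pi(k)$ occurs in $\pi'$ after position $k$. Applying (\ref{member}) to $\pi$ and to $\pi'$ gives two vertices of $C_k$ that differ by swapping the last two entries. This contradicts the choice of $C_k$. So the $\ell!$ states $p_\pi$ are distinct.
\end{proof}

Together with Safra's construction, this shows that determinization with error $0$ takes $2^{\Theta(n\log n)}$ states in the worst case over arbitrary finite alphabets.

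\section{Discussion}

The retrospective construction confines the dependence on the future to one guess, and spends its $n\log n$ bits on verifying that guess. We have seen that $O(n)$ bits are enough if a wrong guess need only be rejected almost surely. The factor $\log n$ that separates B\"uchi complementation from the subset construction thus comes from requiring \emph{every} run on a wrong word to be rejecting.

Our results concern the size of automata. They do not give a faster containment test, since emptiness of PBWs is undecidable in general \cite{BBG09}. The proofs also rely on the word being independent of the coin tosses, so the automata cannot be used against an opponent who observes their states.

Two gaps remain. For complementation, the optimal base lies between $2$ and $40$, and we have not tried to minimize it. For determinization with a small error, we obtain $2^{O(n)}$ states only for restricted classes. The obstacle is that an audit of a wrong sequence may stay open forever unless it watches all earlier layers. It would be interesting to know whether this obstacle can be removed, or whether it can be turned into a lower bound like that of Theorem~\ref{lower}.

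\end{document}
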